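# A Direct Proof of Optimal Regret in Games Under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback in a two-player zero-sum game arrives $D$ rounds late, each player can keep its regret at $\widetilde O(D+1)$ by interleaving $D+1$ copies of optimistic Hedge. This is the main theorem of Zhuang, Tsuchiya, and Ito (2026). Their proof splits the game into subgames, imports a regret bound for optimistic follow-the-regularized-leader, bounds the squared path length of the strategies, and substitutes that bound back. This paper proves the theorem by one telescoping computation whose only analytic input is Pinsker's inequality. We append the comparator to the sequence of strategies and sum by parts. We then add the two regrets with weights $4$ and $1$, which bounds the individual regret at once. The proof recovers the original bound with a smaller additive constant, and other weights improve the leading constants.

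## 1 INTRODUCTION

Learning in games asks how well players perform when each adapts to the others through an online learning algorithm. In a two-player zero-sum game, small regret makes the average strategies an approximate Nash equilibrium (Freund and Schapire, 1999). If both players use optimistic Hedge (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015), their regrets stay bounded however long the game lasts.

Fujimoto et al. (2025) considered observations delayed by $D$ rounds and bounded the *social regret*, the sum of the players' regrets, by $\widetilde O(D^2+1)$. Zhuang et al. (2026) then found the optimal dependence on $D$. Using the interleaving scheme of Weinberger and Ordentlich (2002), they bounded each player's *individual regret* by $\widetilde O(D+1)$ and gave a matching lower bound.

After splitting the game into $D+1$ undelayed subgames, their proof follows the standard route to individual regret (Anagnostides et al., 2022):

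1. Invoke an RVU bound (regret bounded by variation in utilities), obtained from the analysis of optimistic follow-the-regularized-leader (OFTRL).
2. Add the two players' bounds, and use nonnegativity of the social regret to bound the squared path length of the strategies.
3. Substitute the path-length bound into the RVU bound of one player.

The sharper undelayed analysis of Tsuchiya (2025) takes the same three steps. So does the analysis of Esposito et al. (2026), who treat arbitrary delays with a different algorithm. Appendix A discusses further related work and the origins of the ideas used below.

### Contributions of This Paper

We give a shorter, self-contained proof of Theorem 2 of Zhuang et al. (2026), for the same dynamic and the same learning rate. It occupies Section 3.3 and rests on two observations.

The first replaces the analysis of OFTRL. If the comparator is treated as the player's final strategy, the regret is *exactly* a sum of strategy increments paired with cumulative gains. The update rule expresses the cumulative gain through the logarithm of the strategy, so Pinsker's inequality applies immediately. No optimality conditions or auxiliary non-optimistic iterates are needed. The identity holds with any lag, so no subgames are needed either.

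The second replaces steps 2 and 3. The quadratic terms that cancel in $\mathsf{Reg}_x^T+\mathsf{Reg}_y^T$ still cancel in $4\mathsf{Reg}_x^T+\mathsf{Reg}_y^T$, and this weighted sum is at least $3\mathsf{Reg}_x^T$. We therefore never have to bound the path length. Table 1 compares the two proofs.

**Table 1:** Ingredients of the two proofs of the individual regret bound.

| | Zhuang et al. (2026) | This work |
|---|---|---|
| One-player estimate | RVU bound, cited from Tsuchiya et al. (2025) | Summation by parts and Pinsker's inequality |
| Delay | Separate regrets for $D+1$ subgames | $D+1$ boundary terms of a telescoping sum |
| Individual regret | Path-length bound, then substitution | One weighted sum |
| Existence of an equilibrium | Used | Not used |

Their results on corrupted play and on general-sum games are separate theorems, which we do not revisit.

## 2 PRELIMINARIES

This section fixes the setting and recalls the one inequality on which the proof relies.

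**Notation** Let $[k]=\{1,\dots,k\}$, let $\Delta_m$ be the set of probability vectors in $\mathbb R^m$, and let $\mathbf 1$ be the all-one vector. Logarithms are natural and act on vectors coordinatewise. The entropy of $p\in\Delta_m$ is $H(p)=-\langle p,\log p\rangle\in[0,\log m]$, with $0\log0=0$. Throughout, $n=D+1$.

### 2.1 Two-Player Zero-Sum Games under Delayed Feedback

Fix a matrix $A\in[-1,1]^{m_x\times m_y}$, unknown to the players, and an integer delay $D\ge0$. In round $t\in[T]$, the players choose $x^t\in\Delta_{m_x}$ and $y^t\in\Delta_{m_y}$. The $x$-player's gain vector is $g^t=Ay^t$, and the $y$-player's loss vector is $\ell^t=A^\top x^t$. Each receives its vector at the end of round $t+D$. The regrets are

$$
\mathsf{Reg}_x^T=\max_{x^*\in\Delta_{m_x}}\sum_{t=1}^T\langle x^*-x^t,g^t\rangle,
\qquad
\mathsf{Reg}_y^T=\max_{y^*\in\Delta_{m_y}}\sum_{t=1}^T\langle y^t-y^*,\ell^t\rangle .
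$$

If we take the average strategies $\bar x,\bar y$ as comparators, the two sums add up to $T\langle\bar x,A\bar y\rangle-T\langle\bar x,A\bar y\rangle=0$. This gives the familiar inequality

$$
\mathsf{Reg}_x^T+\mathsf{Reg}_y^T\ge0. \tag{1}
$$

### 2.2 Pinsker's Inequality

For $p,q\in\Delta_m$ with $p$ strictly positive, Pinsker's inequality states that $\sum_i q(i)\log\frac{q(i)}{p(i)}\ge\frac12\|q-p\|_1^2$. Equivalently,

$$
\langle q-p,\log p\rangle\le H(p)-H(q)-\tfrac12\|q-p\|_1^2. \tag{2}
$$

To recall the proof, put $w_s=p+s(q-p)$ and $f(s)=-H(w_s)$. Then $f'(0)=\langle q-p,\log p\rangle$. For $s\in[0,1)$, Cauchy–Schwarz gives $f''(s)=\sum_i(q(i)-p(i))^2/w_s(i)\ge\|q-p\|_1^2$. Taylor's theorem now yields (2).

## 3 REGRET UPPER BOUNDS

We state the learning dynamic and the theorem, give the proof, and then record two by-products.

### 3.1 Learning Dynamic

Set $x^t,y^t,g^t,\ell^t$ to zero for $t\le0$, and write

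$$
G^t=g^t+g^{t-n}+g^{t-2n}+\cdots,\qquad L^t=\ell^t+\ell^{t-n}+\ell^{t-2n}+\cdots .
$$

Algorithm 1 of Zhuang et al. (2026) assigns one copy of optimistic Hedge to each residue class of rounds modulo $n$. With learning rate $\eta$, it plays

$$
x^t(i)\propto\exp\bigl(\eta\,(G^{t-n}+g^{t-n})(i)\bigr),
\qquad
y^t(j)\propto\exp\bigl(-\eta\,(L^{t-n}+\ell^{t-n})(j)\bigr). \tag{3}
$$

Replacing $A$ by $-A^\top$ exchanges the roles of the two players.

### 3.2 Individual and Social Regret Upper Bounds

**Theorem 1.** *If both players follow (3) with $\eta=1/4$, then for every $T\ge1$,*

$$
\begin{aligned}
\mathsf{Reg}_x^T&\le(D+1)\Bigl(\tfrac43\log(m_xm_y)+4\log m_x+\tfrac23\Bigr),\\
\mathsf{Reg}_y^T&\le(D+1)\Bigl(\tfrac43\log(m_xm_y)+4\log m_y+\tfrac23\Bigr).
\end{aligned}
$$

This is Theorem 2 of Zhuang et al. (2026), with $2/3$ in place of their additive constant $1$. Adding the two bounds shows that the social regret is also $\widetilde O(D+1)$.

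### 3.3 Proof of Theorem 1

Let $x^*$ and $y^*$ attain the maxima in the two regrets. For the analysis only, extend the play by setting $x^t=x^*$ and $y^t=y^*$ for $T<t\le T+n$. Put

$$
a_t=\|x^t-x^{t-n}\|_1,\qquad b_t=\|y^t-y^{t-n}\|_1,
$$

so that $a_t=b_t=1$ for $t\in[n]$.

**Summing by parts.** We have

$$
\mathsf{Reg}_x^T=\sum_{t=1}^T\langle x^{t+n}-x^t,\;G^t\rangle . \tag{4}
$$

Indeed, $g^s$ occurs in the terms $t=s,s+n,s+2n,\dots$, whose increments add up to $x^*-x^s$.

Since $G^t=G^{t-n}+g^t$, taking logarithms in (3) gives

$$
G^t=\tfrac1\eta\log x^t+A(y^t-y^{t-n})+c_t\mathbf 1
$$

for some scalar $c_t$. Pair this with $x^{t+n}-x^t$. The first term is bounded by (2), the second contributes at most $a_{t+n}b_t$ because $|A(i,j)|\le1$, and the third contributes zero. The entropies telescope, leaving $\sum_{t=1}^T(H(x^t)-H(x^{t+n}))\le n\log m_x$. The same argument applies to the $y$-player, so

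$$
\begin{aligned}
\mathsf{Reg}_x^T&\le\frac{n\log m_x}{\eta}+\sum_{t=1}^T\Bigl(a_{t+n}b_t-\frac{a_{t+n}^2}{2\eta}\Bigr),\\
\mathsf{Reg}_y^T&\le\frac{n\log m_y}{\eta}+\sum_{t=1}^T\Bigl(b_{t+n}a_t-\frac{b_{t+n}^2}{2\eta}\Bigr).
\end{aligned} \tag{5}
$$

**Adding with unequal weights.** Set $\eta=1/4$ and add four times the first line of (5) to the second. Since $4a_{t+n}b_t\le4a_{t+n}^2+b_t^2$ and $b_{t+n}a_t\le b_{t+n}^2+a_t^2$, the resulting summand satisfies

$$
4a_{t+n}b_t-8a_{t+n}^2+b_{t+n}a_t-2b_{t+n}^2
\;\le\;(a_t^2+b_t^2)-(a_{t+n}^2+b_{t+n}^2).
$$

The right-hand side telescopes to at most $\sum_{t=1}^n(a_t^2+b_t^2)=2n$. Hence, by (1),

$$
3\,\mathsf{Reg}_x^T\;\le\;4\,\mathsf{Reg}_x^T+\mathsf{Reg}_y^T\;\le\;n\,(16\log m_x+4\log m_y+2).
$$

Dividing by $3$ proves the first bound, and exchanging the players proves the second. $\square$

### 3.4 Other Learning Rates and Sharper Constants

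Changing the weight handles every $\eta\in(0,1/2)$.

**Proposition 2.** *Let $\kappa>1$ satisfy $\kappa+1/\kappa\le1/\eta$. If both players follow (3), then*

$$
\mathsf{Reg}_x^T\le\frac{D+1}{\kappa^2-1}\left(\frac{\kappa^2\log m_x+\log m_y}{\eta}+\kappa\right),
$$

*and the symmetric bound holds for $\mathsf{Reg}_y^T$.*

*Proof.* The derivation of (5) holds for every $\eta>0$. Add its two lines with weights $\kappa^2$ and $1$, and use

$$
\kappa^2a_{t+n}b_t\le\tfrac{\kappa^3}{2}a_{t+n}^2+\tfrac\kappa2b_t^2,
\qquad
b_{t+n}a_t\le\tfrac1{2\kappa}b_{t+n}^2+\tfrac\kappa2a_t^2 .
$$

Since $1/\eta\ge\kappa+1/\kappa$, the summand is at most $\frac\kappa2(a_t^2+b_t^2-a_{t+n}^2-b_{t+n}^2)$, which telescopes to at most $\kappa n$. By (1), the left-hand side is at least $(\kappa^2-1)\mathsf{Reg}_x^T$. $\square$

For $\eta=1/4$, the choice $\kappa=2+\sqrt3$ lowers the coefficient $4/3$ in Theorem 1 to less than $0.31$. For $\eta=1/(2\sqrt2)$, the choice $\kappa=1+\sqrt2$ gives

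$$
\mathsf{Reg}_x^T\le(D+1)\Bigl((2+\sqrt2)\log m_x+(2-\sqrt2)\log m_y+\tfrac12\Bigr).
$$

At $D=0$, this improves on the individual regret bound $3\sqrt3\log(m_xm_y)+1/\sqrt3$ that Tsuchiya (2025) obtains by tuning the standard analysis over learning rates independent of $m_x$ and $m_y$.

### 3.5 The Dynamic with Fewer Updates

Algorithm 2 of Zhuang et al. (2026) evaluates (3) only in the first round of each block $\{kn+1,\dots,(k+1)n\}$ and repeats that strategy throughout the block. It needs no separate analysis, because the play generated by (3) is already constant on these blocks. Both strategies are uniform in the first block. If they are constant on each earlier block, then the exponents in (3) are constant on the next one.

The two algorithms thus generate identical play when both players follow them. Theorem 1 therefore also proves Theorem 7 of that paper.

## 4 REGRET LOWER BOUNDS

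For completeness, we include the matching lower bound. The construction is that of Zhuang et al. (2026, Theorem 8), written with indicators. Counting round $D+1$ as well turns their $D/2$ into $(D+1)/2$.

**Theorem 3.** *Let $T\ge D+1$. For every learning dynamic, possibly randomized, there is a matrix $A\in[-1,1]^{2\times2}$ on which each player has expected regret at least $(D+1)/2$.*

*Proof.* The first $n$ strategies are chosen before any feedback arrives, so their distribution does not depend on $A$. Pick $i^*,j^*\in\{1,2\}$ such that $\mathbb E\sum_{t\le n}x^t(i^*)\le n/2$ and $\mathbb E\sum_{t\le n}y^t(j^*)\le n/2$. For $A(i,j)=\mathbb I[i=i^*]-\mathbb I[j=j^*]$,

$$
\mathsf{Reg}_x^T=\sum_{t=1}^T\bigl(1-x^t(i^*)\bigr),\qquad
\mathsf{Reg}_y^T=\sum_{t=1}^T\bigl(1-y^t(j^*)\bigr).
$$

All terms are nonnegative, and the first $n$ terms of each sum contribute at least $n/2$ in expectation. $\square$

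## 5 CONCLUSION

The optimal individual regret bound under a fixed delay follows from summation by parts, Pinsker's inequality, and an unequally weighted sum of the two regrets. The factor $D+1$ is the number of initial terms left by a sum that telescopes with lag $D+1$. A natural next question is whether unequal weights also shorten the analyses with adaptive learning rates, which are used for corrupted play and for unknown delays.

## References

Ioannis Anagnostides, Ioannis Panageas, Gabriele Farina, and Tuomas Sandholm. On last-iterate convergence beyond zero-sum games. In *International Conference on Machine Learning*, 2022.

Yuval Dagan, Nadav Eisen, Liad Erez, and Tomer Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.

Emmanuel Esposito, Andrew Jacobsen, Hao Qiu, Alexander Ryabchenko, and Mengxiao Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.

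Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

Yuma Fujimoto, Kenshi Abe, and Kaito Ariu. Learning from delayed feedback in games via extra prediction. In *Advances in Neural Information Processing Systems*, 2025.

Junsoo Ha. A horizon-independent regret bound for optimistic Hedge in general-sum games. arXiv:2609.22839, 2026.

Junsoo Ha and Haipeng Luo. Cautiously adaptive optimistic Hedge in general-sum games: Constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.

Hédi Hadiji and Sarah Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.

Pooria Joulani, András György, and Csaba Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In *Algorithmic Learning Theory*, 2017.

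Yura Malitsky and Matthew K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM Journal on Optimization*, 30(2):1451–1472, 2020.

Francesco Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

Alexander Rakhlin and Karthik Sridharan. Optimization, learning, and games with predictable sequences. In *Advances in Neural Information Processing Systems*, 2013.

Ashkan Soleymani and Georgios Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

Vasilis Syrgkanis, Alekh Agarwal, Haipeng Luo, and Robert E. Schapire. Fast convergence of regularized learning in games. In *Advances in Neural Information Processing Systems*, 2015.

Taira Tsuchiya. Tight regret upper and lower bounds for optimistic Hedge in two-player zero-sum games. arXiv:2510.11691, 2025.

Taira Tsuchiya, Shinji Ito, and Haipeng Luo. Corrupted learning dynamics in games. In *Conference on Learning Theory*, 2025.

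Marcelo J. Weinberger and Erik Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976, 2002.

Ruotong Zhuang, Taira Tsuchiya, and Shinji Ito. Optimal learning in games under delayed feedback. In *International Conference on Artificial Intelligence and Statistics*, 2026.

## A ADDITIONAL RELATED WORK

**Origins of the ingredients** Paying for one player's prediction error with the other's movement is the idea of Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). Inequality (5) becomes an RVU-type bound after Young's inequality, so our contribution there is the short derivation. Related decompositions, which pair the prediction error with the next increment, appear in Joulani et al. (2017), Orabona (2019), and Esposito et al. (2026, Lemma 1). Choosing quantities beyond the horizon to suit the analysis is also a familiar device (Orabona, 2019). Telescoping the squared length of the latest step is standard for optimistic gradient methods (Malitsky and Tam, 2020), and Hadiji and Sachs (2026) use an entropic Lyapunov function of this kind to study convergence.

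The use of (1) to obtain individual regret follows Anagnostides et al. (2022), who apply it through the path length. Tsuchiya (2025) forms a weighted sum of two finished individual regret bounds in order to tune the learning rates. We are not aware of earlier work that uses unequal weights to remove the path-length step itself.

**Constant regret in general-sum games** Recent horizon-independent bounds cover a larger class of games, but they require longer arguments and do not yield Theorem 1. Soleymani and Piliouras (2026) and Ha and Luo (2026) change the learning rule. For optimistic Hedge with a constant learning rate, Ha (2026) leaves the dependence on the numbers of actions implicit, and the two-player bound of Dagan et al. (2026) requires a learning rate that shrinks with the number of actions.
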